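# Counter Models for Exact Softmax Decisions with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmax rule chooses alternative $j$ among $m$ with probability proportional to $e^{\eta\gamma_j}$. When the values $\gamma_j\in[0,1]$ are means of random observations, plugging in empirical means changes the choice probabilities. Dughmi, Hartline, Kleinberg and Niazadeh showed that exact sampling is nevertheless possible with $O(m^2\eta^4\log(\eta m))$ observations on average. We determine the optimal number up to absolute constants, for every $m$ and $\eta$. It is $e^\eta-1$ for $\eta\le\log m$ and $m\eta^2/\log m$ for $\eta\ge2\log m$, with an explicit transition in between. First, we build a race of drift diffusion models whose choices follow the softmax rule exactly. We then transfer it to Poisson counters by a coupling through hitting times, and prove matching lower bounds. Finally, we show that if each observation gives the gains of all alternatives, then $O(\eta\vee\eta^2)$ observations suffice, whatever the number of alternatives and the dependence between their gains. This order is also optimal.

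**Keywords:** Bernoulli factory, Exponential Bernoulli race, Poisson counter, Drift diffusion model, Exponential weights

**MSC Classification:** 65C10, 60G40, 60G55, 62L05

## 1 Introduction

Turning noisy evidence into a choice with prescribed probabilities is a task shared by cognitive modeling, machine learning and economics. The prescription is very often the softmax rule, known in these fields as the logit model, the Gibbs distribution or the exponentially weighted average (Cesa-Bianchi and Lugosi, 2006).

For two alternatives, the Drift Diffusion Model (DDM) of Ratcliff (1978) produces this rule: a drifted Brownian motion leaves a symmetric interval through its upper end with a probability that is logistic in the drift. For more alternatives, Baldassi et al. (2020) chain pairwise DDM comparisons into a Markov chain whose stationary law is the softmax. Fotakis et al. (2022) obtain perfect samples from pairwise comparisons by coupling from the past. However, these approaches start from Gaussian evidence or from exact pairwise comparisons, whereas evidence often comes as discrete events.

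Poisson counter models describe evidence of this kind (Smith and Van Zandt, 2000). Jaffard et al. (2025) couple counters with DDMs and compare their hitting times, so that the choices and reaction times of one model can be read from the other. They also let a spiking network learn by exponential weights computed from empirical firing rates. Both steps are approximations. Their errors vanish when the number of neurons and the observation time tend to infinity.

In some applications no error is acceptable. Dughmi et al. (2021) give a black-box reduction from Bayesian incentive compatible mechanism design to algorithm design. They need to sample exactly from the softmax of unknown expectations, because a small bias already destroys exact incentive compatibility. They call this problem the *exponential Bernoulli race*. Their fast algorithm uses $O(m^2\eta^4\log(\eta m))$ samples on average, and it is also a component of the reduction of Cai et al. (2021). To the best of our knowledge, this is the best general polynomial bound in the literature, and the optimal order has remained unknown.

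The problem belongs to the theory of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). The optimal order is known for linear functions (Huber, 2016), and there are multivariate factories for rational functions and for polytopes (Morina et al., 2022; Niazadeh et al., 2021). For binary decisions, a quadratic cost already appears in exact minibatch Metropolis–Hastings (Zhang et al., 2020) and in the divide-and-conquer factory of Stumpf-Fétizon and Gonçalves (2025). For many alternatives, Chen and Ghahramani (2016) use racing algorithms but allow a small error.

In this work we determine the sample complexity of the exponential Bernoulli race jointly in $m$ and $\eta$. The starting point is the idea of Jaffard et al. (2025) of passing between a counter and a diffusion through hitting times. We first solve the problem for diffusions (Theorem 2.3). We then choose the intensities of a counter so that its coupling with the diffusion has no error (Theorem 2.4). The resulting race uses $O(m\eta^2/\log m)$ observations when $\eta\ge\log m$ (Theorem 3.1). Our main result, Theorem 3.2, gives the optimal order in all regimes. Theorem 4.1 treats the case where all alternatives are observed together, and its bound does not depend on their number.

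Section 2 presents the problem, the diffusion race, the counter and their coupling. Section 3 contains the counter race and the main result. Section 4 deals with simultaneous observations. The notations are gathered in Appendix A and the proofs in Appendix B.

## 2 Drift diffusion race and Poisson counter

### 2.1 Framework

Let $J$ be a set of $m\ge2$ alternatives and let $\eta>0$ be known. Each alternative has an unknown value $\gamma_j\in[0,1]$. A *query* to $j$ returns a Bernoulli variable with parameter $\gamma_j$, independent of the past. We call the outcome $1$ a *spike* and the outcome $0$ a *silence*. An observation in $[0,1]$ with mean $\gamma_j$ can be turned into a query by comparing it with a uniform variable, so our upper bounds cover such observations too. We write
$$
v_j:=e^{\eta\gamma_j},\qquad Z:=\sum_{j\in J}v_j,\qquad w_j:=\frac{v_j}{Z}.
$$

**Definition 2.1 (Exact race).** An exact race is a randomized algorithm that chooses its queries adaptively and, for every $\gamma\in[0,1]^J$, stops almost surely and returns $\hat j$ with $\mathbb P_\gamma(\hat j=j)=w_j$ for all $j$. If $N$ denotes its number of queries, the complexity of the problem is
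$$
\mathcal C(m,\eta):=\inf_{\text{exact races}}\ \sup_{\gamma\in[0,1]^J}\mathbb E_\gamma[N].
$$

Only queries are counted. Auxiliary random variables with known laws and exact real arithmetic are free. The symbol $\Box$ stands for a positive absolute constant, which may differ at each occurrence. Logarithms are natural, and $\vee$ and $\wedge$ denote maximum and minimum.

The races of Sections 2 and 3 compare each alternative with a common *level* $u>0$. They rely on the following identity, which is rejective sampling (Hájek, 1964) with a sample of size one.

**Lemma 2.2.** *Let $S\subset J$ contain each $j$ independently with probability $v_j/(u+v_j)$. Then*
$$
\mathbb P(S=\{j\})=\rho\,w_j,\qquad\text{where}\quad \rho:=\frac Zu\prod_{i\in J}\Big(1+\frac{v_i}{u}\Big)^{-1}\ge\frac Zu\,e^{-Z/u}.
$$

*Proof.* The equality follows from independence, and the inequality from $1+t\le e^t$. ∎

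Thus a badly chosen level can slow a race down, but it cannot bias the choice.

### 2.2 Drift diffusion race

#### 2.2.1 The model

In this subsection only, the evidence is Gaussian. We observe $W^j_t=\gamma_jt+B^j_t$ for all $j$ simultaneously, where the $B^j$ are independent standard Brownian motions and $\gamma\in\mathbb R^J$ is arbitrary. One attempt has two steps.

1. Observe the processes for a duration $\eta^2$. Let $\hat\gamma_j$ be the increment of $W^j$ divided by $\eta^2$, and set $u:=\sum_je^{\eta\hat\gamma_j}$.
2. Restart all accumulators from $0$ and subtract the common drift $(\log u)/\eta$. Run each until it leaves $(-\eta/2,\eta/2)$. If exactly one leaves through the upper end, return its index.

Attempts are repeated until an index is returned. In the second step, accumulator $j$ is distributed as
$$
Y^j_t=\frac{x_j}{\eta}\,t+B_t,\qquad x_j:=\log\frac{v_j}{u}.\tag{1}
$$

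#### 2.2.2 Theoretical guarantees

**Theorem 2.3.** *For every $m\ge2$, $\eta>0$ and $\gamma\in\mathbb R^J$, the drift diffusion race returns $j$ with probability $w_j$. Its mean reaction time is at most $\Box\,\eta^2$.*

So the logistic law of the two-choice DDM extends exactly to any number of choices, with a bound on the reaction time that depends neither on $m$ nor on the drifts.

### 2.3 Poisson counter model

We return to queries. Fix an alternative $j$ and a level $u$, and set
$$
\theta:=\lceil\eta\rceil,\qquad\kappa:=\eta/\theta\in(0,1].
$$
The counter is the difference $D:=\Pi^+-\Pi^-$ of two independent Poisson processes.

**Excitatory process.** Start from a Poisson process of intensity $e^\kappa$. At each of its points, make a Poisson($\kappa$) number of queries to $j$, and keep the point if none of them is a silence. A point is kept with probability $e^{-\kappa(1-\gamma_j)}$. The kept points therefore form a Poisson process $\Pi^+$ of intensity $e^{\kappa\gamma_j}=v_j^{1/\theta}$.

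**Inhibitory process.** The process $\Pi^-$ has the known intensity $u^{1/\theta}$ and uses no query.

The counter stops when $|D|$ reaches $\theta$. We say that it *fires* if it stops at $+\theta$. It can be run without knowing $\gamma_j$.

### 2.4 Coupling between the drift diffusion model and the Poisson counter model

**Theorem 2.4.** *Let $d:=\eta/(2\theta)$. For the process $Y^j$ in (1), let $\tau_0:=0$ and $\tau_{i+1}:=\inf\{t>\tau_i:|Y^j_t-Y^j_{\tau_i}|=d\}$. The processes $D$ and $Y^j$ can be coupled so that, for every $i$, the value of $D$ after its $i$th jump is $Y^j_{\tau_i}/d$. Consequently:*

1. *The counter fires exactly when $Y^j$ leaves $(-\eta/2,\eta/2)$ through the upper end. This has probability $v_j/(u+v_j)$.*
2. *The mean number of queries used by the counter is at most*
$$
e\,\Big[\theta^2\wedge\Big(\theta+\frac{2\theta^2}{|x_j|}\Big)\Big].\tag{2}
$$

Embedding a random walk in a Brownian motion by hitting times is classical. What matters here is the choice of intensities. If spikes were counted directly, the drift of the matching diffusion would be logarithmic in $\gamma_j$. The thinning makes it affine in $\gamma_j$, as the softmax requires. By (2), the counter also inherits from the diffusion the property that alternatives far from the level are decided quickly.

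## 3 Counter race

### 3.1 The model

A *sweep at level $u$* runs one counter at level $u$ for each $j\in J$, with fresh queries, and records the set $S$ of those that fire. By Theorem 2.4, Lemma 2.2 applies to $S$.

Copying the diffusion race would cost $m\eta^2$ queries to set the level, which is not optimal. We therefore set the level in two stages. One attempt of the counter race is as follows.

**Step 1 (Rough level).** Query each $j$ exactly $\lceil\eta^2/\log m\rceil$ times, and let $\hat\gamma_j$ be its spike frequency. Set $u:=m^{-1/8}\sum_je^{\eta\hat\gamma_j}$.

**Step 2 (Calibration).** Perform a sweep at level $u$. For each $j\in S$, make $\lceil\eta^2\rceil$ new queries, with spike frequency $\tilde\gamma_j$, and let $\tilde v_j:=e^{\eta\tilde\gamma_j}$. Set
$$
U:=u+\sum_{j\in S}(u+\tilde v_j).\tag{3}
$$

**Step 3 (Decision).** Perform a sweep at level $U$. If exactly one counter fires, return its index.

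Independent attempts are repeated until an index is returned. The sum in (3) is an estimator of $Z$ in the manner of Horvitz and Thompson (1952), since $v_j$ divided by the firing probability equals $u+v_j$.

### 3.2 Mathematical analysis

#### 3.2.1 Theoretical guarantees

**Theorem 3.1.** *The counter race is exact. If $\eta\ge\log m$, then for every $\gamma\in[0,1]^J$,*
$$
\mathbb E_\gamma[N]\le\Box\,\frac{m\eta^2}{\log m}.
$$

The logarithm in the denominator has a simple origin. The weights sum to $Z$, so all but a few of them are smaller than the level by a power of $m$. Their counters have $|x_j|\ge\Box\log m$ and stop early by (2).

#### 3.2.2 Optimality

**Theorem 3.2.** *For $m\ge2$ and $\eta>0$, let $s:=\eta-\log m$ and*
$$
\Phi(m,\eta):=
\begin{cases}
e^\eta-1&\text{if }\eta\le\log m,\\[2mm]
m\Big(1+\dfrac{s}{\log(e\eta/s)}\Big)&\text{if }\log m<\eta<2\log m,\\[3mm]
\dfrac{m\eta^2}{\log m}&\text{if }\eta\ge2\log m.
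\end{cases}
$$
*Then*
$$
\Box\,\Phi(m,\eta)\le\mathcal C(m,\eta)\le\Box\,\Phi(m,\eta).
$$

The three regimes can be read as follows.

1. **Small $\eta$.** Most alternatives need not be queried at all. The basic rejection race of Dughmi et al. (2021) is optimal, provided that each proposal is abandoned at its first silence.
2. **Transition.** A few early silences are already strong evidence against an alternative. The optimal race screens each alternative before running its counter, and compensates exactly for the errors of the screening.
3. **Large $\eta$.** The counter race is optimal. It improves the bound of Dughmi et al. (2021) by a factor of order $m\eta^2\log(\eta m)\log m$.

The input and the output law are those of the exponential Bernoulli race, so these algorithms can replace it in the reductions mentioned in the introduction.

## 4 Simultaneous observation of the alternatives

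### 4.1 Framework

In a learning task, one example usually reveals the gain of every expert. Let $(H,\pi)$ be a probability space of alternatives and let $\mathcal O$ be a space of objects, both standard Borel. Let $g:H\times\mathcal O\to[0,1]$ be a known measurable gain function. We can draw independent objects from an unknown law $P$. We set
$$
\gamma(h):=\int g(h,o)\,P(do),\qquad v(h):=e^{\eta\gamma(h)},\qquad Z:=\int v\,d\pi,
$$
and we want an exact sample from $w(dh):=v(h)\pi(dh)/Z$. The cost is now the number of objects drawn.

Counters fed with the same objects are dependent, so Lemma 2.2 no longer applies. Instead, we compare the total weight of all alternatives with a level.

### 4.2 The model

For $\eta\le1$ we use the rejection race of Lemma B.3. Let $\eta>1$.

**Batches.** A *plain batch* $\xi$ consists of a Poisson($\eta^2$) number of objects. For $h\in H$, an *$h$-batch* is obtained by drawing a Poisson($\eta^2+\eta$) number of objects and keeping each object $o$ with probability $(\eta+g(h,o))/(\eta+1)$. We write $\mathbb E_*$ and $\mathbb E_h$ for the corresponding expectations, and we set
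$$
L_h(\xi):=\prod_{o\in\xi}\Big(1+\frac{g(h,o)}{\eta}\Big),\qquad V(\xi):=\int L_h(\xi)\,\pi(dh).
$$
For a fixed level $u$, let
$$
a_*:=\mathbb E_*\Big[\frac{u}{u+V}\Big],\qquad a(h):=\mathbb E_h\Big[\frac{u}{u+V}\Big].
$$
These numbers are unknown, but one batch suffices to toss a coin with either probability.

**One attempt.**

1. Draw a plain batch $\xi'$ and set $u:=V(\xi')$.
2. Draw a new plain batch $\xi$. With probability $u/(u+V(\xi))$, the attempt fails. Otherwise draw $h$ from $L_h(\xi)\pi(dh)/V(\xi)$.
3. Return $h$ with probability $a_*/(8a(h))$. Otherwise the attempt fails.

Appendix B.6 shows that the probability in the third step is at most $1/2$, and explains how to realize it from fresh batches.

The product $L_h$ is the Poisson estimator (Beskos et al., 2006), and $h$-batches are the auxiliary variables of the Markov chain of Zhang and De Sa (2019). The level plays the role of the artificial atom that Lee et al. (2014) combine with Bernoulli factories for perfect simulation. They assume a known lower bound on the probability of reaching the atom. We use instead a bound on the ratio $a_*/a(h)$ that holds at every level.

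### 4.3 Theoretical guarantees

**Theorem 4.1.** *For all $H,\pi,g,P$ and $\eta>0$, this procedure stops almost surely and its output has law $w$. The mean number of objects drawn is at most $\Box(\eta\vee\eta^2)$.*

*Conversely, take $H=\{1,2\}$ with $\pi$ uniform, $\mathcal O=\{0,1\}^2$ and $g(h,o)=o_h$. Any procedure that is exact for every $P$ draws, for some $P$, at least $\Box(\eta\vee\eta^2)$ objects on average.*

No assumption is made on the size of $H$. In particular, one can sample exactly from the Gibbs distribution of the *population* risk of any class of predictors with losses in $[0,1]$, even when their empirical risks do not converge uniformly. The theorem counts objects only. For a general $H$, computing $V$ and drawing $h$ may be expensive.

## 5 Conclusion

We have determined, up to absolute constants, how many observations an exact softmax decision requires. The construction goes through a diffusion, where the logistic law comes for free, and returns to discrete evidence through a coupling that preserves the choice exactly. Empirical exponential weights serve only to set a level, so their error affects the duration of the race and leaves the law of its outcome unchanged. When all alternatives are observed together, their number disappears from the bound.

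We have not tried to optimize the constants. Finding the sharp constant in the regime $\eta/\log m\to\infty$ is a natural next question. Another is to identify large structured sets of alternatives for which the procedure of Section 4 runs in polynomial time.

## Appendix A. Table of notations

| Notation | Description |
|---|---|
| $J$, $m$ | set and number of alternatives |
| $\gamma_j$, $\eta$ | value of alternative $j$, softmax parameter |
| $v_j$, $Z$, $w_j$ | weight $e^{\eta\gamma_j}$, total weight, target probability |
| $u$, $U$ | levels |
| $x_j$ | $\log(v_j/u)$ |
| $\theta$ | threshold $\lceil\eta\rceil$ of the counter |
| $S$ | set of alternatives that fire in a sweep |
| $N$, $N_j$ | number of queries, in total and to $j$ |
| $s$ | $\eta-\log m$ |
| $H$, $\pi$, $g$, $P$ | alternatives, prior, gain and law of the objects in Section 4 |
| $L_h$, $V$ | weight of $h$ and total weight computed from a batch |

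## Appendix B. Proofs

### B.1 Preliminary lemmas

We use Wald's identity in the following form. Suppose that the calls to a subroutine use fresh randomness, and that the decision to make a call depends only on what happened before it. Then the mean total cost is the mean cost of one call times the mean number of calls.

**Lemma B.1.** *Suppose that an attempt has mean cost at most $c$, succeeds with probability $\rho>0$, and has output law $w$ given success. Independent attempts repeated until the first success give an output of law $w$, at mean cost at most $c/\rho$.*

*Proof.* The number of attempts is geometric with mean $1/\rho$, so Wald's identity gives the cost. The output law is $\sum_{i\ge0}(1-\rho)^i\rho\,w=w$. ∎

**Lemma B.2.** *If $\hat\gamma_j$ is the spike frequency in $n$ queries and $\hat v_j:=e^{\eta\hat\gamma_j}$, then for every $t\in\mathbb R$,*
$$
1\le\mathbb E\big[(\hat v_j/v_j)^t\big]\le\exp\Big(\frac{t^2\eta^2}{8n}\Big).\tag{4}
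$$
*Moreover, any positive numbers $\hat v_j$ satisfy*
$$
\frac{Z}{\sum_j\hat v_j}\le\sum_jw_j\frac{v_j}{\hat v_j}.\tag{5}
$$

*Proof.* The two bounds in (4) are Jensen's inequality and Hoeffding's lemma. The left side of (5) is the reciprocal of $\sum_jw_j\hat v_j/v_j$, so (5) follows from the convexity of $t\mapsto1/t$. ∎

Inequality (5) also holds with integrals in place of sums.

A *proposal* consists in drawing $j$ uniformly and $K$ with law Poisson($\eta$), and querying $j$ until the first silence or until $K$ queries have been made. The proposal is accepted if no silence occurs. The *rejection race* repeats proposals until one is accepted.

**Lemma B.3.** *Given $j$, and with $q:=1-\gamma_j$, a proposal is accepted with probability $v_je^{-\eta}$ and has mean cost at most $\eta\wedge q^{-1}$. The rejection race is exact and has mean cost at most $e^\eta-1$.*

*The same holds in the framework of Section 4, when $h$ is drawn from $\pi$ and a query is a Bernoulli variable with parameter $g(h,o)$ for a fresh object $o$.*

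*Proof.* The acceptance probability is $\mathbb E[\gamma_j^K]=e^{-\eta q}=v_je^{-\eta}$. The mean cost is
$$
\mathbb E\Big[\sum_{i=0}^{K-1}\gamma_j^i\Big]=\frac{1-e^{-\eta q}}{q}\le\eta\wedge q^{-1},
$$
where the quotient equals $\eta$ at $q=0$. The ratio of the mean cost to the acceptance probability is $(e^{\eta q}-1)/q$, which is at most $e^\eta-1$ by convexity. We average over $j$, or over $h$, and apply Lemma B.1. ∎

The next lemma is the usual change of measure of sequential analysis (see for instance Kaufmann et al., 2016). We write $\mathrm{kl}(a,b)$ for the relative entropy of Bernoulli($a$) with respect to Bernoulli($b$).

**Lemma B.4.** *Let $0\le a<b<1$ and $\Delta:=\eta(b-a)$. If all the values equal $a$, every exact race satisfies*
$$
\mathbb E[N]\ge m\,\frac{\Delta-\log m-\Delta/m}{\mathrm{kl}(a,b)}.
$$

*Proof.* Fix $j$, and compare with the instance where $\gamma_j$ is replaced by $b$. Interrupt the race after $t$ queries, with a dummy output if it has not stopped. By the chain rule, the relative entropy between the two laws of the transcript, auxiliary randomness included, is at most $\mathbb E[N_j]\,\mathrm{kl}(a,b)$. By data processing, the same bound holds for the two output laws.

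As $t\to\infty$, these laws converge to the two softmax laws, the first of which is uniform. Lower semicontinuity of the relative entropy gives
$$
\mathbb E[N_j]\,\mathrm{kl}(a,b)\ge\log\frac{e^\Delta+m-1}{m}-\frac\Delta m\ge\Delta-\log m-\frac\Delta m .
$$
We conclude by summing over $j$. ∎

**Lemma B.5.** *Run Steps 2 and 3 of the counter race from a fixed level $u$. They return $j$ with probability $\rho(u)w_j$, where $\rho(u)$ does not depend on $j$. If $u\le2Z$, then $\rho(u)\ge\Box$.*

*Proof.* The first assertion is Lemma 2.2, applied conditionally on $U$.

By (4), we have $v_j\le\mathbb E[\tilde v_j]\le2v_j$ and $\mathbb E[\tilde v_j^2]\le2v_j^2$. The variables $\mathbb 1_{\{j\in S\}}(u+\tilde v_j)$ are independent. The $j$th one has mean between $v_j$ and $2v_j$, and second moment at most
$$
\frac{v_j}{u+v_j}\cdot2(u+v_j)^2=2v_j(u+v_j).
$$
For $u\le2Z$, this gives
$$
Z\le\mathbb E[U]\le4Z,\qquad\operatorname{Var}(U)\le2Z(u+Z)\le6Z^2 .
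$$
Cantelli's inequality yields $\mathbb P(U\le Z/2)\le6/(6+1/4)=24/25$, and Markov's inequality yields $\mathbb P(U>200Z)\le1/50$. Hence $Z/U\in[1/200,2]$ with probability at least $1/50$. On this event, $(Z/U)e^{-Z/U}$ is bounded below by an absolute constant, and Lemma 2.2 concludes the proof. ∎

### B.2 Proof of Theorem 2.3

We recall two classical formulas. Let $\tau$ be the exit time of $\mu t+B_t$ from $(-c,c)$. Then
$$
\mathbb P(\text{exit at }c)=\frac{1}{1+e^{-2\mu c}},\qquad\mathbb E[\tau]=\frac c\mu\tanh(\mu c),\tag{6}
$$
with $\mathbb E[\tau]=c^2$ when $\mu=0$.

• **Study of the level.** The ratio $e^{\eta\hat\gamma_j}/v_j$ is the exponential of a standard Gaussian variable. Together with (5), this gives $\mathbb E[u/Z]=\sqrt e$ and $\mathbb E[Z/u]\le\sqrt e$. By Markov's inequality, $Z/u\in[1/8,8]$ with probability at least $1-\sqrt e/4>1/2$.

• **Study of the choice.** Given $u$, the accumulators are independent. By (1) and (6), accumulator $j$ exits at $\eta/2$ with probability $1/(1+e^{-x_j})=v_j/(u+v_j)$. By Lemma 2.2, an attempt has output law $w$ given success, and it succeeds with probability at least $\Box$.

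• **Study of the duration.** Let $T_j$ be the exit time of accumulator $j$, and let $T$ be that of a driftless Brownian motion from the same interval. For $t\ge\eta^2$, Girsanov's formula gives
$$
\mathbb P(T_j>t\mid u)\le e^{|x_j|/2-x_j^2/2}\,\mathbb P(T>t)\le e^{9/8}e^{x_j}\,\mathbb P(T>t),
$$
because $3|x|/2-x^2/2\le9/8$ for all $x$. Since $\mathbb E[T]=\eta^2/4$ and $\sum_je^{x_j}=Z/u$,
$$
\mathbb E\big[\max_jT_j\mid u\big]\le\eta^2+\sum_j\int_{\eta^2}^\infty\mathbb P(T_j>t\mid u)\,dt\le\eta^2\Big(1+\Box\frac Zu\Big).
$$
An attempt therefore has mean duration at most $\Box\eta^2$, and Lemma B.1 applies. ∎

### B.3 Proof of Theorem 2.4

The jumps of $D$ are independent, and the odds of $+1$ against $-1$ are $(v_j/u)^{1/\theta}=e^{x_j/\theta}$. By the strong Markov property and (6), the increments of $(Y^j_{\tau_i}/d)_i$ are independent signs with odds $e^{2x_jd/\eta}=e^{x_j/\theta}$. The two chains have the same law, which gives the coupling. Since $\theta d=\eta/2$, the first assertion follows from (6).

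Let $K$ be the number of jumps of $D$ until the counter stops. Under the coupling, $\tau_K$ is the exit time of $Y^j$ from $(-\eta/2,\eta/2)$. Wald's identity and (6) give
$$
\mathbb E[K]=\frac{\mathbb E[\tau_K]}{\mathbb E[\tau_1]}=\theta\,\frac{\tanh(|x_j|/2)}{\tanh(|x_j|/(2\theta))},
$$
with the value $\theta^2$ when $x_j=0$. For $y>0$ we have $\tanh(\theta y)\le\theta\tanh y$ and $1/\tanh y\le1+1/y$. Hence
$$
\mathbb E[K]\le\theta^2\wedge\Big(\theta+\frac{2\theta^2}{|x_j|}\Big).
$$
Queries are made at mean rate $\kappa e^\kappa\le e$, while $D$ jumps at rate $v_j^{1/\theta}+u^{1/\theta}\ge1$. By optional stopping, the mean number of queries is at most $e\,\mathbb E[K]$. ∎

### B.4 Proof of Theorem 3.1

• **Study of the rough level.** By (4) with $t=\pm1$, and by (5),
$$
\mathbb E[u]\le Z,\qquad\mathbb E[Z/u]\le m^{1/4}.\tag{7}
$$
In particular, $\mathbb P(u\le2Z)\ge1/2$. By Lemma B.5, an attempt has output law $w$ given success, and it succeeds with probability at least $\Box$. So the race is exact.

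• **Study of the cost.** Assume $\eta\ge\log m$. Then $\eta^2/\log m\ge\eta\ge\log2$, so rounding up only affects the constants. Step 1 costs at most $\Box m\eta^2/\log m$.

Call $j$ *light* if $v_j\le um^{-1/4}$. Since $U\ge u$, a light alternative has $|x_j|\ge(\log m)/4$ in both sweeps. By (2), each of its two counters has conditional mean cost at most
$$
e\Big(\theta+\frac{8\theta^2}{\log m}\Big)\le\Box\frac{\eta^2}{\log m}.
$$
There are at most $m^{1/4}Z/u$ other alternatives, so by (7) their mean number is at most $\sqrt m$. Each of their counters has conditional mean cost at most $\Box\eta^2$.

Finally, the set $S$ of Step 2 satisfies $\mathbb E|S|\le\mathbb E[Z/u]\le m^{1/4}$, and each of its elements costs $\lceil\eta^2\rceil$ further queries. The mean cost of an attempt is thus at most
$$
\Box\Big(\frac{m\eta^2}{\log m}+\sqrt m\,\eta^2\Big)\le\Box\frac{m\eta^2}{\log m}.
$$
Lemma B.1 concludes the proof. ∎

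### B.5 Proof of Theorem 3.2

#### B.5.1 Lower bounds

• **Each alternative must be queried with some probability.** Compare the instance $\gamma=0$ with the instance where $\gamma_j=1$ and all other values are $0$. With the same auxiliary randomness, the two runs agree until $j$ is queried. Therefore
$$
\mathbb P_0(N_j\ge1)\ge\frac{e^\eta}{e^\eta+m-1}-\frac1m .
$$
Summing over $j$ gives
$$
\mathcal C(m,\eta)\ge\frac{(m-1)(e^\eta-1)}{e^\eta+m-1}.
$$
For $\eta\le\log m$, the right side is at least $(e^\eta-1)/3$, which settles the first regime. The right side increases with $\eta$, so we also have
$$
\mathcal C(m,\eta)\ge m/6\qquad\text{for }\eta\ge\log m.\tag{8}
$$

• **The case $\log m<\eta\le8\log m$.** Apply Lemma B.4 with $a=0$ and $b=1-s/(2\eta)$. Then
$$
\Delta=\log m+\frac s2,\qquad\mathrm{kl}(a,b)=\log\frac{2\eta}{s},\qquad\frac\Delta m\le\frac{8\log m}{m}\le3 .
$$
If $s\ge12$, we obtain $\mathcal C(m,\eta)\ge ms/(4\log(e\eta/s))$. If $s<12$, then $s/\log(e\eta/s)\le12$. Using (8) in both cases,
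$$
\mathcal C(m,\eta)\ge\Box\,m\Big(1+\frac{s}{\log(e\eta/s)}\Big).
$$
This settles the second regime. For $2\log m\le\eta\le8\log m$ we have $s\ge\eta/2$, so the right side is at least $\Box m\eta\ge\Box m\eta^2/\log m$.

• **The case $\eta>8\log m$.** Apply Lemma B.4 with $a=1/4$ and $\Delta=4\log m$, so that $b\le3/4$. We have $\Delta-\log m-\Delta/m\ge\log m$ and
$$
\mathrm{kl}(a,b)\le\frac{(b-a)^2}{b(1-b)}\le\frac{16}{3}\cdot\frac{16\log^2m}{\eta^2}.
$$
Hence $\mathcal C(m,\eta)\ge3m\eta^2/(256\log m)$.

#### B.5.2 Upper bounds

Lemma B.3 and Theorem 3.1 cover the first and third regimes. Let $\log m<\eta<2\log m$, and put $\sigma:=s\vee1$.

If $\eta<10^5\sigma$, then $\eta\le\Box(1+s/\log(e\eta/s))$, as one sees by separating the cases $s\le1$ and $s>1$. The bound $\Box m\eta$ given by Theorem 3.1 is then sufficient. From now on we assume $\eta\ge10^5\sigma$. This implies
$$
e^s\le e^{\eta/2}\le m^{3/4}.\tag{9}
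$$

• **Choice of the screening parameters.** Let
$$
k:=\Big\lceil\frac{2\sigma}{\log(\eta/\sigma)}\Big\rceil,\qquad M:=3k+\lceil7\log\eta\rceil .
$$
If $s\le1$ then $k=1$, and if $s>1$ then $k\le1+4s/\log(e\eta/s)$. It is therefore enough to build an exact race of mean cost at most $\Box mk$.

Since $k\le2\sigma$ and $\eta\ge10^5\sigma$, we have $M\le7\sigma+7\log\eta\le\sqrt{\eta\sigma}\le\eta$. It follows that $k\log(\eta/M)\ge\frac k2\log(\eta/\sigma)\ge s$, that is,
$$
e^s(M/\eta)^k\le1.\tag{10}
$$

• **A faster replacement for the counter.** Fix $j$ and a level $u\ge m$. Put $q:=1-\gamma_j$ and $r:=v_j/u$. We construct an event of probability $r/(1+r)$ as the union of two independent events $A$ and $B$.

For $A$, query $j$ until the $k$th silence or until $M$ queries have been made. If fewer than $k$ silences have occurred, run the counter at level $u$. Let $A$ be the event that the counter is run and fires. With $\beta:=\mathbb P(\mathrm{Bin}(M,q)\ge k)$, we have
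$$
\mathbb P(A^c)=1-(1-\beta)\frac{r}{1+r}=\frac{1+\beta r}{1+r}.
$$

For $B$, we first build a coin of probability $\beta r$. Let $I$ be an auxiliary variable with $\mathbb P(I=i)=\binom{i-1}{k-1}/\binom Mk$ for $k\le i\le M$. Decomposing according to the position of the $k$th silence gives $\beta=\binom Mkq^k\,\mathbb E[\gamma_j^{I-k}]$. Since $r=(e^\eta/u)e^{-\eta q}$,
$$
\beta r=\Big[\frac{e^\eta}{u}\binom Mk\frac{k!}{\eta^k}\Big]\cdot\mathbb E\big[\gamma_j^{I-k}\big]\cdot e^{-\eta q}\frac{(\eta q)^k}{k!}.
$$
We realize the three factors by independent experiments.

1. The first factor is known. It is at most $1$ by (10), because $e^\eta/u\le e^s$.
2. The second is the probability that $I-k$ queries are all spikes. We stop this experiment at the first silence.
3. The third is the probability that a Poisson($\eta$) number of queries contains exactly $k$ silences. We stop this experiment at the $(k+1)$th silence.

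The resulting coin has mean cost at most $(M+\eta)\wedge((k+2)/q)$.

We now use the two-coin construction (Gonçalves et al., 2017; Huber, 2017). Toss a fair coin. On tails, declare that $B$ does not occur. On heads, toss the coin of probability $\beta r$: declare that $B$ occurs if it succeeds, and start again otherwise. Then $\mathbb P(B^c)=1/(1+\beta r)$, and the coin of probability $\beta r$ is tossed at most once on average.

It follows that $\mathbb P(A^c\cap B^c)=1/(1+r)$. So $A\cup B$ has the same probability as the firing of the counter, and it can replace the counter in any sweep at a level at least $m$.

The mean cost of this construction is always at most $\Box\eta^2$. If $\gamma_j\le1/2$, Markov's inequality applied to $2^{-\mathrm{Bin}(M,q)}$ gives
$$
1-\beta\le2^k(3/4)^M\le\eta^{-2}.
$$
The mean cost is then at most $2k+e\theta^2\eta^{-2}+2(k+2)\le\Box k$.

• **The race.** An attempt first makes up to $m$ proposals of the rejection race, and returns the first accepted one. If none is accepted, it runs Steps 2 and 3 of the counter race from the level $u=m$, with the replacement above in both sweeps. This is allowed because $U\ge u=m$.

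Each of the two phases has output law $w$ given its success. Since $Z\ge m$, Lemma B.5 shows that the attempt succeeds with probability at least $\Box$.

• **Study of the cost.** Let $y:=Ze^{-\eta}$, and let $m_+$ be the number of alternatives with $\gamma_j>1/2$. By (9),
$$
m_+\le Ze^{-\eta/2}\le ym^{3/4},\qquad Z/m=ye^s\le ym^{3/4}.
$$
By Lemma B.3, a proposal is accepted with probability $y/m$ and has mean cost at most $2+\eta m_+/m$. The mean number of proposals is at most $m\wedge(m/y)$. So the first phase has mean cost at most $2m+\eta m^{3/4}$.

The second phase is reached with probability $(1-y/m)^m\le e^{-y}$. In that phase $\mathbb E|S|\le Z/m$, so its mean cost is at most
$$
\Box\big(mk+\eta^2m_++\eta^2Z/m\big)\le\Box\big(mk+y\,\eta^2m^{3/4}\big).
$$
Since $ye^{-y}\le1$ and $\eta<2\log m$, an attempt has mean cost at most $\Box(mk+m^{3/4}\log^2m)\le\Box mk$. Lemma B.1 concludes the proof. ∎

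### B.6 Proof of Theorem 4.1

We use two published results.

**Poincaré inequality** (Last and Penrose, 2017, Chapter 18). If $\xi$ is a Poisson process with finite intensity measure $\nu$ and $F$ is bounded and measurable, then
$$
\operatorname{Var}F(\xi)\le\int\mathbb E\big[(F(\xi+\delta_o)-F(\xi))^2\big]\,\nu(do).
$$

**Doubling factory** (Nacu and Peres, 2005; Huber, 2016). There is an algorithm that, given a coin of unknown probability $p\le1/3$, produces a coin of probability $2p$. Its mean number of tosses is bounded by an absolute constant.

For $\eta\le1$, Lemma B.3 gives the upper bound $e^\eta-1\le2\eta$. We now assume $\eta>1$.

• **Study of the batches.** A plain batch is a Poisson process with intensity $\eta^2P$. An $h$-batch is a Poisson process with intensity $\eta^2(1+g(h,\cdot)/\eta)P$. Either one costs at most $2\eta^2$ objects on average. For bounded $\varphi\ge0$, we have
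$$
\mathbb E_*\Big[\prod_{o\in\xi}\varphi(o)\Big]=\exp\Big(\eta^2\int(\varphi-1)\,dP\Big).
$$
It follows that $\mathbb E_*[L_h]=v(h)$, and that $L_h/v(h)$ is the density of the law of an $h$-batch with respect to that of a plain batch. The same formula gives
$$
\mathbb E_*\Big[\frac{v(h)}{L_h}\Big]=\exp\Big(\int\frac{g(h,o)^2}{1+g(h,o)/\eta}\,P(do)\Big)\le e.\tag{11}
$$
By Fubini's theorem and the integral form of (5), the level $u=V(\xi')$ satisfies
$$
\mathbb E[u]=Z,\qquad\mathbb E[Z/u]\le e.\tag{12}
$$

• **Study of the ratio $a_*/a(h)$.** Fix any $u>0$ and let $F:=\sqrt{u/(u+V)}$. Adding one object to a batch multiplies $V$ by a factor in $[1,1+1/\eta]$. It therefore multiplies $F$ by a factor in $[1-1/(2\eta),1]$. The Poincaré inequality gives $\operatorname{Var}_*(F)\le\mathbb E_*[F^2]/4$, so that
$$
(\mathbb E_*[F])^2\ge\tfrac34\,a_*.
$$
On the other hand, the Cauchy–Schwarz inequality and (11) give
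$$
(\mathbb E_*[F])^2\le\mathbb E_*\Big[F^2\frac{L_h}{v(h)}\Big]\,\mathbb E_*\Big[\frac{v(h)}{L_h}\Big]\le e\,a(h).
$$
Since $4e/3<4$, we obtain
$$
a_*\le4a(h)\qquad\text{for all }u>0\text{ and }h\in H.\tag{13}
$$
Jensen's inequality also gives
$$
a_*\ge\frac{u}{u+Z}.\tag{14}
$$

• **Realization of the third step.** Given $u$ and $h$, a coin of probability $a_*/8$ or $a(h)$ costs one batch. Choose one of these two coins uniformly and toss it, and repeat until a toss succeeds. The successful coin is the first one with probability
$$
p:=\frac{a_*/8}{a_*/8+a(h)},
$$
and $p\le1/3$ by (13). This coin of probability $p$ uses $2/(a_*/8+a(h))\le16/a_*$ batches on average.

Draw $K$ with $\mathbb P(K=i)=2^{-i}$ for $i\ge1$. Run the doubling factory $K$ times, and return $h$ if all $K$ outputs are successes. This happens with probability
$$
\sum_{i\ge1}2^{-i}(2p)^i=\frac{p}{1-p}=\frac{a_*}{8a(h)},
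$$
as required. By Wald's identity and (14), the third step uses at most $\Box(1+Z/u)$ batches on average, uniformly in $h$. By (12), an attempt draws at most $\Box\eta^2$ objects on average.

• **Law of the output.** Given $u$, the second step produces $h$ according to the subprobability measure
$$
\mathbb E_*\Big[\frac{L_h}{u+V}\Big]\pi(dh)=\frac{v(h)\,a(h)}{u}\,\pi(dh).
$$
After the third step, this measure becomes
$$
\frac{a_*}{8u}\,v(h)\,\pi(dh)=\frac{a_*Z}{8u}\,w(dh).
$$
So the output has law $w$ given success. By (14), Jensen's inequality and (12), the success probability is at least
$$
\mathbb E\Big[\frac{Z}{8(u+Z)}\Big]\ge\frac1{16}.
$$
Lemma B.1 gives the first assertion.

• **Lower bound.** In the example of the theorem, let $P$ be a product of two Bernoulli laws. An object can then be simulated with two queries, so an exact procedure yields an exact race with $m=2$. Its worst mean number of objects is therefore at least $\mathcal C(2,\eta)/2$. By Theorem 3.2, this is at least $\Box(\eta\vee\eta^2)$. ∎
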